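# ADOPT Without Bounded Gradients: Exact Convergence Rates with Any $\beta_2$

Claude

*Autonomous unpublished manuscript*

## Abstract

ADOPT is a modification of Adam that converges for every choice of the decay rates $\beta_1,\beta_2$. However, its known $\mathcal O(1/\sqrt T)$ guarantee requires a bounded true gradient, and it controls only the $4/3$-th moment of the gradient norm. In this paper, we remove the boundedness requirement, which Taniguchi et al. (2024) left open, and determine the worst-case rate of the algorithm. We assume only that the noise has a $p$-th moment, $p\in(1,2]$, which may grow with the gradient. When it does not grow, our upper and lower bounds match in the horizon, learning rate, smoothness, initial gap, noise level and constant $\epsilon$. Under bounded variance, ADOPT has the optimal rate in the $r$-th moment exactly when $r\le4/3$, and its best mean-square rate is $\Theta(T^{-1/3})$. We also prove that clipped ADOPT avoids this loss. For all $\beta_1,\beta_2$, it has the mean-square rate $\mathcal O(T^{-2(p-1)/(3p-2)})$, with the optimal exponent and no logarithmic factor.

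## 1 Introduction

Adam (Kingma and Ba, 2015) is a standard optimizer in deep learning, but it can fail to converge when its decay rates are fixed in advance (Reddi et al., 2018). Its guarantees therefore usually tie $\beta_2$ to the problem or to the number of iterations $T$. Taniguchi et al. (2024) removed this restriction with ADOPT, which normalizes each gradient by the previous second moment estimate before applying momentum. Their main theorem gives, for all $\beta_1,\beta_2$,
$$\min_{t<T}\ \mathbb E\big[\|\nabla f(\theta_t)\|^{4/3}\big]^{3/2}=\mathcal O(1/\sqrt T).\tag{1}$$

That theorem assumes a uniformly bounded second moment of the stochastic gradient. This forces the true gradient to be bounded, and so excludes even quadratic objectives. The authors leave the case of bounded variance as future work. Their analysis also does not decide whether the exponent $4/3$, or the polynomial dependence on $1/\epsilon$ hidden in Eq. (1), is necessary.

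More recently, sharp rates have been obtained for Adam with unbounded gradients and heavy-tailed noise (Jin et al., 2026). They require $\beta_2=1-1/T$. We know of no comparable characterization for ADOPT.

In this paper, we give one. We first prove Eq. (1) under bounded variance. We then treat gradient-dependent and heavy-tailed noise, and obtain a bound with three terms. One-dimensional examples show that each term is necessary. In particular, the exponent $4/3$ and the dependence on $1/\epsilon$ are properties of the algorithm.

Finally, we analyze the clipped version of ADOPT, for which the original paper proves the same guarantee as for the vanilla version. We show that it is strictly better once gradients are unbounded. Under infinite variance, it is also polynomially faster than the exact rate that Jin et al. (2026) establish for Adam.

## 2 Preliminary

### 2.1 Problem Definition

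We seek a stationary point of $f:\mathbb R^D\to\mathbb R$ using stochastic gradients $g_t=\nabla f(\theta_{t-1})+\xi_t$ for $t\ge0$, where $\theta_{-1}=\theta_0$. We write $\mathbb E_t$ for the expectation given $g_0,\dots,g_t$. Fix $L,\Delta,\sigma>0$, $\sigma_1\ge0$ and $p\in(1,2]$.

**Assumption 2.1.** The gradient $\nabla f$ is $L$-Lipschitz, and $f(\theta_0)-f_{\inf}\le\Delta$, where $f_{\inf}=\inf f$.

**Assumption 2.2.** For all $t\ge0$, $\mathbb E_{t-1}\xi_t=0$ and $(\mathbb E_{t-1}\|\xi_t\|^p)^{1/p}\le\sigma+\sigma_1\|\nabla f(\theta_{t-1})\|$.

For $p=2$ this is the affine variance condition, and with $\sigma_1=0$ it is bounded variance. Taniguchi et al. (2024) use the following stronger condition, which we read conditionally, as their proof does.

**Assumption 2.3.** For all $t\ge0$, $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\|g_t\|^2\le G^2$.

We measure convergence by
$$M_r=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta_t)\|^r .$$
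The left-hand side of Eq. (1) is at most $M_{4/3}^{3/2}$.

### 2.2 Review of ADOPT and of Rates for Nonconvex Objectives

Fix $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$. Starting from $m_0=0$ and $v_0=g_0\odot g_0$, the algorithm computes
$$
\begin{aligned}
u_t&=\mathrm{Clip}\Big(\frac{g_t}{\max\{\sqrt{v_{t-1}},\epsilon\}},\,c\Big),& m_t&=\beta_1m_{t-1}+(1-\beta_1)u_t,\\
\theta_t&=\theta_{t-1}-\alpha m_t,& v_t&=\beta_2v_{t-1}+(1-\beta_2)\,g_t\odot g_t .
\end{aligned}
$$
All operations are element-wise, and $\mathrm{Clip}$ projects onto $[-c,c]$. *ADOPT* is the case $c=\infty$, and *clipped ADOPT* is the case $c<\infty$. These are Algorithms 3 and 2 of Taniguchi et al. (2024), the forms treated in their proof.

We write $M_r^*$ for the supremum of $M_r$ for ADOPT over all dimensions, objectives and oracles satisfying Assumptions 2.1 and 2.2.

Under bounded variance, SGD attains $M_2=\mathcal O(1/\sqrt T)$ (Ghadimi and Lan, 2013). Reaching expected gradient norm $\rho$ requires $\Omega(L\Delta\sigma^2/\rho^4)$ queries (Arjevani et al., 2023). For general $p$, the optimal rate for the expected gradient norm among zero-respecting methods is $T^{-(p-1)/(3p-2)}$ (Zhang et al., 2020; Liu and Zhou, 2025). We use these results only for comparison. Appendix A discusses the closest analyses.

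## 3 Analysis: What Changes When Gradients Are Unbounded

### 3.1 Case with Bounded Variance

We begin with the question left open by Taniguchi et al. (2024). The following bound holds for every $T$ and does not involve $\beta_2$ or $D$.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2 with $p=2$ and $\sigma_1=0$, ADOPT with $\alpha\le(1-\beta_1)\epsilon/(3L)$ satisfies
$$M_{4/3}^{3/2}\le\frac{2B_0}{\alpha T}\sqrt{\epsilon^2+\sigma^2+3LB_0},\qquad B_0=\Delta+\frac{3L\alpha^2\sigma^2T}{2\epsilon^2}.$$

*Sketch of proof.* We add a multiple of $\|m_t\|^2$ to the objective gap. The resulting potential has expectation at most $B_0$ and dominates $\|\nabla f(\theta_t)\|^2/(3L)$. This bounds $v_t$ in expectation, and Hölder's inequality then removes the normalization. Complete proofs of all results are in Appendices B and C.

### 3.2 Three Causes of Slow Convergence

To motivate the sharp bound, we describe informally how ADOPT can be slowed down. Define
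$$R=\alpha T,\qquad \nu=\frac{\sigma+\sigma_1\sqrt{L\Delta}}{\epsilon\,T^{1-1/p}},\qquad s_0=\max\{\sigma,\epsilon\}.$$

First, persistent noise keeps the denominator near $s_0$. On a slope of size $\delta$, the objective then decreases by about $R\delta^2/s_0$ during the run. The initial gap can thus sustain $\delta^2\approx s_0\Delta/R$.

Second, a large gradient that follows a quiet period is divided only by $\epsilon$. A spike of size $\sigma T^{1/p}$ can occur with constant probability, and it moves the iterate by about $R\nu$. The objective may rise by $L(R\nu)^2$, which sustains $\delta^2\approx s_0LR\nu^2$.

Third, a spike of size $\epsilon T$ can occur with probability about $\nu^p$. It moves the iterate by about $R$, to a point where the gradient may be of order $LR$. Normalization then limits each step to about $\alpha$, so recovery takes the rest of the run. This rare event dominates the high moments.

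The next section proves that these three effects account for the whole worst-case rate.

## 4 Main Results: Exact Convergence Rates with Any $\beta_2$

Fix $r\in[p/2,p]$, a range that always contains $r=1$. Put $s=s_0$ if $r<2$, and $s=\max\{s_0,\sqrt{L\Delta}\}$ if $r=2$. Define
$$\Phi(R)=\Big(\frac{s\Delta}{R}\Big)^{r/2}+\big(sLR\nu^2\big)^{r/2}+\nu^p(LR)^r .$$
The thresholds $R_0$ and $T_0$ below may depend on all fixed parameters, but not on the dimension, objective or oracle.

**Theorem 4.1.** For all $\beta_1,\beta_2\in[0,1)$ and $a>0$, there are $C$ and $R_0$ such that
$$M_r^*\le C\,\Phi(R)\qquad\text{whenever }\ R_0/T\le\alpha\le aT^{-1/p}.$$
The constant $C$ depends only on $\beta_2$, $\sigma_1$ and $aL\sigma_1/\epsilon$. It is absolute when $p=2$ and $\sigma_1=0$.

**Theorem 4.2.** Let $\sigma_1=0$ and $\beta_1,\beta_2\in[0,1)$.

(a) In the range of Theorem 4.1, with $R_0$ large enough, $M_r^*\ge\kappa\,\Phi(R)$, where $\kappa>0$ depends only on $\beta_1$.

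(b) For $T\ge T_0$, up to factors depending only on $\beta_1$ and $\beta_2$,
$$\inf_{\alpha>0}M_r^*\asymp\big(s\sqrt{L\Delta}\,\nu\big)^{r/2}+(sL\Delta)^{r/3}\nu^{p/3}.\tag{2}$$

(c) For every exponent $r'>p$, every $\alpha>0$ and every $T\ge2$, $M_{r'}^*=\infty$.

These lower bounds hold already for $D=1$, with oracles whose distribution depends only on the query point.

As a function of $T$, Eq. (2) has order
$$T^{-(p-1)\min\{r/(2p),\,1/3\}},$$
so its behavior changes at $r=2p/3$. Vanilla ADOPT converges in expected gradient norm for every $p>1$.

Under bounded variance, the number of iterations needed for $M_1^*\le\rho$ is, as $\rho\to0$,
$$\Theta\Big(\frac{L\Delta\sigma^2}{\rho^4}\max\Big\{1,\frac{\sigma^2}{\epsilon^2}\Big\}\Big).$$
This matches the minimax complexity exactly when $\epsilon\gtrsim\sigma$. The best mean-square rate is $\Theta(T^{-1/3})$, and the usual choice $\alpha=\Theta(1/\sqrt T)$ gives $M_2^*=\Theta(1)$.

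For the criterion of Eq. (1), we obtain the following.

**Corollary 4.3.** Let Assumption 2.1 hold, and run ADOPT with $\alpha=\Theta(1/\sqrt T)$ and any $\beta_1,\beta_2$.

(a) Eq. (1) holds under Assumption 2.2 with $p=2$ and any $\sigma_1$.

(b) Under bounded variance, the exponent $4/3$ cannot be increased. For $r\in(4/3,2]$, the worst-case value of $\min_{t<T}\mathbb E[\|\nabla f(\theta_t)\|^r]^{2/r}$ is $\Omega(T^{-(3-r)/(2+r)})$, which is polynomially larger than $1/\sqrt T$.

(c) Under Assumption 2.3, Eq. (1) improves to $M_2=\mathcal O(1/\sqrt T)$.

The last two terms of $\Phi$ come from single large updates, which clipping prevents.

**Theorem 4.4.** Let Assumption 2.1 hold, and suppose that $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\sum_i|\xi_{t,i}|^p\le\sigma^p$. For any $\beta_1,\beta_2\in[0,1)$, clipped ADOPT with $\alpha=\Theta(T^{-p/(3p-2)})$ and $c=\Theta(T^{1/(3p-2)})$ satisfies
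$$M_2=\mathcal O\big(T^{-2(p-1)/(3p-2)}\big),$$
uniformly over dimensions $D=\mathcal O(T^{2(p-1)/(3p-2)})$.

Assumption 2.2 with $\sigma_1=0$ implies this noise condition with $\sigma$ replaced by $D^{1/p-1/2}\sigma$. The rate therefore holds under that assumption in every fixed dimension.

For $p=2$, the parameters are those of Taniguchi et al. (2024), namely $\alpha=\Theta(T^{-1/2})$ and $c=\Theta(T^{1/4})$. At this learning rate, clipping improves the worst-case mean-square error from $\Theta(1)$ to $\mathcal O(1/\sqrt T)$.

## 5 Conclusion

We removed the bounded gradient requirement from the convergence theorem of ADOPT and determined its worst-case rate for arbitrary fixed decay rates. The rate explains the exponent $4/3$, quantifies the cost of a small $\epsilon$, and separates the clipped algorithm from the vanilla one.

Our analysis has some limitations. It concerns constant learning rates and globally smooth objectives. The sharp bounds hold for large horizons, and the hard instances depend on $T$ and $\alpha$. The matching lower bounds and Theorem 4.4 take $\sigma_1=0$.

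## A Detailed Relationships to Existing Analyses

**Taniguchi et al. (2024)** prove Eq. (1) under Assumption 2.3 for both versions of ADOPT. Like them, we use the auxiliary sequence $\phi_t$, which is standard for momentum methods (e.g., Liu et al., 2020). The Hölder step in Theorem 3.1 goes back to Ward et al. (2020). For the sharp results we replace it by Lemma C.3.

**Wang et al. (2023)** obtain the optimal rate for Adam under bounded variance, with $1-\beta_2=\Theta(1/T)$.

**Jin et al. (2026)** determine the best worst-case $M_2$ of unclipped Adam with $\beta_2=1-1/T$ in fixed dimension. The table compares their result with ours. Our hard instances share with theirs the idea of an uphill shock followed by a long descending slope. Their examples exploit the long memory of the denominator, whereas ours exploit its delay and work for every $\beta_2$.

| Moment order | Adam, $\beta_2=1-1/T$ | Clipped ADOPT, any $\beta_2$ |
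|---|---|---|
| $1<p\le6/5$ | $\Theta(1)$ | $\mathcal O(T^{-2(p-1)/(3p-2)})$ |
| $6/5<p<4/3$ | $\Theta(T^{3/p-5/2})$ | $\mathcal O(T^{-2(p-1)/(3p-2)})$ |
| $4/3\le p<2$ | $\Theta(\sqrt{\log T}\,T^{1/p-1})$ | $\mathcal O(T^{-2(p-1)/(3p-2)})$ |
| $p=2$ | $\Theta(T^{-1/2})$ | $\mathcal O(T^{-1/2})$ |

**Liu (2026)** proves the rate $T^{-(p-1)/p}$ for the average squared gradient norm of SGD, measured in its $(p/2)$-th moment, and extends the analysis to momentum. Our Lemma C.2 is a fractional-moment estimate in the same spirit, based on an inequality of von Bahr–Esseen type. It controls only the excess over the initial gap, which is what makes the third term of $\Phi$ sharp.

**Zhang et al. (2020)** and **Nguyen et al. (2023)** obtain the optimal heavy-tailed exponent for clipped SGD. As Jin et al. (2026) note, the latter result gives a mean-square bound up to logarithmic factors. The bias and variance estimates in Lemma C.4 follow this line of work.

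**Chezhegov et al. (2025)** show that Adam, AdaGrad and their delayed versions can have poor high-probability convergence. They also show that clipping repairs the versions with a scalar step size.

## B Proofs

Put $\gamma=1-\beta_1$, $\eta=L\alpha/\epsilon$, $H=L(R\nu)^2$, $\nabla_t=\nabla f(\theta_t)$ and $N_t=\|\nabla_t\|$. Define
$$h_t=\frac1{\max\{\sqrt{v_t},\epsilon\}},\quad \bar u_t=\mathrm{Clip}(h_t\odot\nabla_t,c),\quad x_t=\langle\nabla_t,\bar u_t\rangle,\quad w_t^2=\sum_iv_{t,i}.$$
We have $\bar u_t=\tilde h_t\odot\nabla_t$, where $1/\tilde h_{t,i}=\max\{\sqrt{v_{t,i}},\epsilon,|\nabla_{t,i}|/c\}$. Hence, for $c\ge1$,
$$\|\bar u_t\|^2\le\frac{x_t}\epsilon,\qquad x_t\ge\frac{N_t^2}{\epsilon+w_t+N_t}.\tag{3}$$

Let $k$ be the least positive integer with $\beta_2^{k/2}\le1/T$, so that $k=\mathcal O(\log T)$. Define $\omega$ by $\omega^p=(1-\beta_2)^{p/2}/(1-\beta_2^{p/2})$. Then $\omega\le2(1-\beta_2)^{-1/2}$, and $\omega=1$ for $p=2$. Subadditivity of $y\mapsto y^{p/2}$ gives
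$$\mathbb Ew_t^p\le(1+\omega^p)\max_{n\le t}\mathbb E\|g_n\|^p.\tag{4}$$

For the analysis, we continue the algorithm to time $2T$. By induction, all iterates and stochastic gradients have finite $p$-th moments. The potential $Y_t$ is defined in Lemma C.2 for ADOPT and in Lemma C.4 for clipped ADOPT. In both cases, for $t\le 2T$ and $k\le T$,
$$N_t^2\le3LY_t^2,\qquad \bar x:=\frac1T\sum_{j<T}x_{j+k}\le\frac{2Y_{2T}^2}{R}.\tag{5}$$

### Proof of Theorem 3.1

Take expectations in Eq. (13) below, where $\mathbb E\|\zeta_{t+1}\|^2\le3L\alpha^2\sigma^2/(2\epsilon^2)$. This gives $\mathbb EY_t^2\le B_0$ for $t\le T$. Hence $\frac1T\sum_{t<T}\mathbb Ex_t\le2B_0/R$, and $\mathbb EN_t^2\le3LB_0$ by Lemma C.1.

Since $w_t^2$ is a convex combination of $\|g_0\|^2,\dots,\|g_t\|^2$, we get $\mathbb Ew_t^2\le\sigma^2+3LB_0$. For $c=\infty$, we also have $N_t^{4/3}\le x_t^{2/3}(\epsilon^2+w_t^2)^{1/3}$. Hölder's inequality, applied jointly to the time average and the expectation, proves the claim. ∎

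### Proof of Theorem 4.1

We have $R\le a\sqrt T$ and $\alpha\le a/\sqrt T$. A large $R_0$ therefore makes $T$ large, so that $k\le T$ and Lemmas C.2 and C.3 apply. Also $H=\mathcal O(1)$. We average the bound of Lemma C.3 over $j<T$ and estimate its terms.

**Remainder terms.** Lemma C.2 and Eq. (5) give $\mathbb EN_t^p=\mathcal O(1)$ for $t\le2T$. Thus $\mathbb E\|g_t\|^p$, $\mathbb E\|m_t\|^p$ and, by Eq. (4), $\mathbb Ew_t^p$ are $\mathcal O(1)$. It follows that
$$\mathbb E\big[e_j^r+(w_j/T)^r\big]=\mathcal O\big((T^{-1/2}\log T)^r\big).\tag{6}$$
For large $R_0$, this is at most $(s\Delta/a)^{r/2}T^{-r/4}\le(s\Delta/R)^{r/2}$.

**First term.** Concavity, Eq. (5) and Lemma C.2 give
$$\frac1T\sum_{j<T}\mathbb E(s_0x_{j+k})^{r/2}\le\Big(\frac{2s_0}R\Big)^{r/2}\mathbb EY_{2T}^r\le C\Big(\frac{s_0(\Delta+H)}{R}\Big)^{r/2}.$$
Since $H/R=LR\nu^2$, this is at most a constant times the first two terms of $\Phi$.

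**Second term, typical runs.** Let $\mathcal A=\{\max_{t\le2T}Y_t>2\sqrt\Delta\}$. Outside $\mathcal A$, Eq. (5) gives $\bar x\le8\Delta/R$ and $N_j^2\le12L\Delta$. Therefore
$$\frac1T\sum_{j<T}\min\{x_{j+k},N_j\}^r\le\Big(\frac{8\Delta}R\Big)^{\min\{r,1\}}(12L\Delta)^{(r-1)_+/2}.$$
If $r<2$, then $\min\{r,1\}>r/2$, so this is at most $(s\Delta/R)^{r/2}$ for large $R_0$. If $r=2$, it is at most $28s\Delta/R$.

**Second term, runs in $\mathcal A$.** Apply Lemma C.2 at the first time that $Y_t>2\sqrt\Delta$, capped at $2T$. This gives $\Delta^{p/2}\,\mathbb P(\mathcal A)\le CH^{p/2}$. Hence, for every $t\le2T$,
$$\mathbb E[Y_t^p\mathbf 1_{\mathcal A}]\le2\Delta^{p/2}\,\mathbb P(\mathcal A)+2\,\mathbb E(Y_t-\sqrt\Delta)_+^p\le CH^{p/2}.\tag{7}$$

The exponents $p-r$ and $2r-p$ are nonnegative and sum to $r$. By Eq. (5) and the weighted AM–GM inequality,
$$
\begin{aligned}
\min\{x_{j+k},N_j\}^r&\le x_{j+k}^{p-r}\big(\sqrt{3L}\,Y_j\big)^{2r-p}\\
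&\le(3L)^{r-p/2}R^{r-p}\big[(Rx_{j+k})^{p/2}+Y_j^p\big].
\end{aligned}
$$
The average of $(Rx_{j+k})^{p/2}$ is at most $(R\bar x)^{p/2}\le2Y_{2T}^p$. By Eq. (7), the contribution of $\mathcal A$ is thus at most
$$CL^{r-p/2}R^{r-p}H^{p/2}=C\nu^p(LR)^r .$$
Adding the four estimates proves the theorem. ∎

### Proof of Theorem 4.2

All instances have $D=1$ and $\theta_0=0$. On an interval where $f'$ is constant with $|f'|=\delta$, we use either exact gradients or the following *slow oracle*, defined for $\delta\le s_0$:

- If $\sigma<\epsilon$, it returns $f'$.
- If $\sigma\ge\epsilon$, it returns a value in $\{-\sigma,\sigma\}$ with mean $f'$.

Its variance is at most $\sigma^2$, so it satisfies Assumption 2.2. Gradients elsewhere are exact unless specified.

We apply Lemma C.5 to an auxiliary run that keeps receiving the answers of the interval. The true run coincides with it as long as the auxiliary iterate stays in the interval.

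**A ramp.** Let $\delta^2\le L\Delta$ and $\Lambda=\Delta/(2\delta)$. Set $f'=-\delta$ on $[-\Lambda,\Lambda]$. On each side, let $f'$ go linearly to zero over a distance $\delta/L$ and then stay zero. The initial gap is $\delta\Lambda+\delta^2/(2L)\le\Delta$, so Assumption 2.1 holds.

Suppose that $R\nu^2\le\Delta/(16s_0)$. Use the slow oracle with $\delta^2=\min\{s_0^2,L\Delta,s_0\Delta/(4R)\}$. Then $R\delta/s_0\le\Lambda/2$ and $2R\nu\le\Lambda/2$. Lemma C.5(a) with $t_0=0$ gives
$$M_r^*\ge\tfrac34\min\{s_0^2,\ L\Delta,\ s_0\Delta/(4R)\}^{r/2}.\tag{8}$$

Next use exact gradients and $\delta^2=L\Delta$. By Lemma C.5(b), the iterate stays on the ramp for $t\le\Lambda/\alpha$. Hence
$$M_2^*\ge\min\{L\Delta,\ \Delta\sqrt{L\Delta}/(2R)\}.\tag{9}$$

**A ridge.** Let $\Lambda\ge\ell>0$ and $\delta\Lambda\le L\ell^2/64$. Let $f$ be even with $f(0)=0$. On $[0,\infty)$, let $f'$ linearly interpolate the points
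$$(0,0),\quad(\ell/8,L\ell/8),\quad(\ell/4,0),\quad(\ell/2,-\delta),\quad(\Lambda,-\delta),\quad(\Lambda+\ell/4,0),$$
and vanish afterwards. Then $f'$ is $L$-Lipschitz. On $[0,\infty)$, its positive part has area $L\ell^2/64$ and its negative part has area at most $\delta\Lambda$. Thus $f\ge f(0)$, and Assumption 2.1 holds.

Put $K=\epsilon\ell/(\gamma\alpha)$ and $q=(\sigma/K)^p$. At $\theta=0$, the oracle returns $\pm K$ with probability $q/2$ each, and $0$ otherwise. This satisfies Assumption 2.2.

Suppose that $qT\le1$ and $T\ge2$. For $t\le T$, the first nonzero gradient arrives at a time $t_0\in[1,t]$ with probability
$$(1-q)\big(1-(1-q)^t\big)\ge qt/4 .$$
Before that time, $\theta$, $m$ and $v$ are zero. By symmetry, we may then take $\theta_{t_0}=-\alpha m_{t_0}=\ell$, and we have $v_{t_0}=(1-\beta_2)K^2$. In the notation of Lemma C.5, $\theta_t-P_t\in[\ell,\ell/\gamma]$ afterwards.

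If the iterate stays in $[\ell/2,\Lambda]$ with conditional probability at least $3/4$, we obtain
$$\mathbb E|f'(\theta_t)|^r\ge\tfrac3{16}\,qt\,\delta^r,\qquad M_r\ge\tfrac1{32}\,qT\delta^r.\tag{10}$$
We make two choices of the parameters, both for large $T$.

*A likely spike.* Suppose that $R\ge512s_0/(\gamma^2L)$. Use the slow oracle on the two slopes, and set
$$\ell=4R\nu,\qquad\delta^2=\min\{s_0^2,\ s_0LR\nu^2/8\},\qquad\Lambda=2\ell/\gamma+R\delta/s_0 .$$
Both $2\delta\ell/\gamma$ and $R\delta^2/s_0$ are at most $L\ell^2/128$, so the ridge is admissible. Here $K=4\sigma T^{1/p}/\gamma$, so $qT=(\gamma/4)^p$, and $v_{t_0}\ge\sigma^2$ for large $T$. Lemma C.5(a) and Eq. (10) give
$$M_r^*\ge\frac{\gamma^2}{512}\min\{s_0^2,\ s_0LR\nu^2/8\}^{r/2}.\tag{11}$$

*A rare spike.* Use exact gradients on the slopes, and set
$$\ell=R,\qquad\Lambda=2R/\gamma,\qquad\delta=\min\{\gamma LR/128,\ \sqrt{1-\beta_2}\,\epsilon T\}.$$
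The ridge is again admissible. Here $K=\epsilon T/\gamma$, so $v_{t_0}\ge\delta^2$, and $qT=(\gamma\nu)^p\le1$ for large $T$. Lemma C.5(b) and Eq. (10) give
$$M_r^*\ge\frac{\gamma^2\nu^p}{32}\min\{\gamma LR/128,\ \sqrt{1-\beta_2}\,\epsilon T\}^r.\tag{12}$$

**Part (a).** In the stated range, $R\nu^2\le(a\sigma/\epsilon)^2/R_0$ and $R/T\le a^2/R_0$. For large $R_0$, all side conditions therefore hold, and each minimum in Eqs. (8), (9), (11) and (12) is attained by its entry containing $R$.

For $r<2$, Eqs. (8), (11) and (12) give the three terms of $\Phi$. For $r=2$, Eqs. (8) and (9) give the first term. Eq. (12) gives the third, which dominates the second once $R\ge s/L$.

**Part (b).** Let
$$R_*=\min\Big\{\frac{\sqrt{\Delta/L}}{\nu},\ \Big(\frac{s\Delta}{L^2}\Big)^{1/3}\nu^{-2p/(3r)}\Big\}.$$
At $R_*$, the first term of $\Phi$ equals the larger of the other two. Its value is
$$(s\Delta/R_*)^{r/2}=\max\big\{(s\sqrt{L\Delta}\,\nu)^{r/2},\ (sL\Delta)^{r/3}\nu^{p/3}\big\}.$$
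For large $T$, the learning rate $R_*/T$ lies in the range of Theorem 4.1 with $a=(\epsilon/\sigma)\sqrt{\Delta/L}$. This proves the upper bound.

For $R\le R_*$, Eqs. (8) and (9) apply, and their right-hand sides are nonincreasing in $R$. For $R\ge R_*$, Eqs. (11) and (12) apply, and their right-hand sides are nondecreasing. Evaluating them at $R_*$, as in part (a), proves the lower bound for every $\alpha>0$.

**Part (c).** Take $f(\theta)=L\theta^2/2$ with the spike oracle at $0$ and an arbitrary $K>\sigma$. Then $\mathbb E|f'(\theta_1)|^{r'}\ge(1-q)q(L\gamma\alpha K/\epsilon)^{r'}$. Since $q=(\sigma/K)^p$, this diverges as $K\to\infty$. ∎

### Proof of Corollary 4.3

(a) For $p=2$ and $r=4/3$, all three terms of $\Phi$ are $\mathcal O(T^{-1/3})$.

(b) Use a separable objective on $\mathbb R^2$, on which the two coordinates of ADOPT evolve independently. The first coordinate is the ramp with exact gradients and $\delta^2=T^{-(3-r)/(2+r)}$. The second is the ridge with a rare spike, whose initial gap is zero.

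By Lemma C.5(b), $N_t\ge\delta$ for $t\le t_1:=\epsilon\Delta/(2\alpha\delta^2)$. For $t_1<t<T$, Eq. (10) applied to the second coordinate gives
$$\mathbb EN_t^r=\Omega(t_1T^{r/2-2})=\Omega(\delta^{-2}T^{(r-3)/2})=\Omega(\delta^r).$$

(c) Assumption 2.3 gives $N_j\le G$, and it implies Assumption 2.2 with $p=2$, $\sigma=G$ and $\sigma_1=0$. Thus $\min\{x_{j+k},N_j\}^2\le Gx_{j+k}$. Lemma C.3 and Eq. (6) give
$$M_2\le C(s_0+G)\,\mathbb E\bar x+\mathcal O(T^{-1}\log^2T).$$
Finally, $\mathbb E\bar x=\mathcal O(1/R)$ by Eq. (5) and Lemma C.2. ∎

### Proof of Theorem 4.4

The noise condition implies Assumption 2.2 with $\sigma_1=0$. For large $T$, Lemmas C.3 and C.4 apply. The parameter choices give
$$R=\Theta(T^{2(p-1)/(3p-2)}),\quad Rc^{2-2p}=\Theta(1),\quad T\alpha^2c^{2-p}=\Theta(1),\quad\alpha^2c^2D=\mathcal O(1).$$
Hence $B=\mathcal O(1)$ in Lemma C.4, and $\mathbb EY_*^3=\mathcal O(1)$.

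Apply Lemma C.3 with $r=2$, using $\min\{x,N\}^2\le xN$. By Eq. (5), its first two terms average to at most
$$\frac2R\,\mathbb E\big[s_0Y_*^2+\sqrt{3L}\,Y_*^3\big]=\mathcal O(1/R).$$

For the third term, convexity, $\|\bar u_t\|\le N_t/\epsilon$ and Eq. (14) give $\mathbb E\|m_j\|^2=\mathcal O(c^{2-p})$. Thus $\mathbb Ee_j^2=\mathcal O(k^2/T)$.

For the last term, the Cauchy–Schwarz inequality, $4-p<3$ and Eq. (4) give
$$\mathbb E\min\{N_j,w_j/T\}^2\le\big(\mathbb EN_j^{4-p}\big)^{1/2}\big(\mathbb E(w_j/T)^p\big)^{1/2}=\mathcal O(T^{-p/2}).$$
Both remainders are $\mathcal O(1/R)$, because $R=\mathcal O(\sqrt T)$. ∎

## C Lemmas

**Lemma C.1.** For any $c\in(0,\infty]$, define
$$\phi_t=\theta_t-\frac{\alpha\beta_1}\gamma m_t,\qquad W_t=f(\phi_t)-f_{\inf}+\frac{L\alpha^2}{\gamma^2}\|m_t\|^2 .$$
Put $d_t=\mathbb E_tu_{t+1}$ and $\zeta_{t+1}=\sqrt{3L/2}\,\alpha(u_{t+1}-d_t)$. Then $N_t^2\le3LW_t$. Moreover, there are a scalar $\bar W_t$ and a vector $y_t$, determined by $g_0,\dots,g_t$, such that
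$$W_{t+1}\le\bar W_t+2\langle y_t,\zeta_{t+1}\rangle+\|\zeta_{t+1}\|^2,$$
$$\|y_t\|^2\le\bar W_t\le W_t-\alpha\langle\nabla_t,d_t\rangle+\frac{3L\alpha^2}{2\gamma}\|d_t\|^2 .$$

*Proof.* A nonnegative function $F$ with $L'$-Lipschitz gradient satisfies $\|\nabla F\|^2\le2L'F$. Together with Cauchy–Schwarz, this gives
$$N_t\le\sqrt{2L(f(\phi_t)-f_{\inf})}+L\alpha\|m_t\|/\gamma\le\sqrt{3LW_t}.$$

The updates imply $\phi_{t+1}=\phi_t-\alpha u_{t+1}$. Hence $W_{t+1}=Q(\alpha(u_{t+1}-d_t))$, where
$$Q(z)=f(\phi_t-\alpha d_t-z)-f_{\inf}+L\Big\|\frac\alpha\gamma(\beta_1m_t+\gamma d_t)+z\Big\|^2 .$$
The function $Q$ is nonnegative and has a $3L$-Lipschitz gradient. Taking $\bar W_t=Q(0)$ and $y_t=\nabla Q(0)/\sqrt{6L}$ gives the bounds on $W_{t+1}$ and $\|y_t\|$.

It remains to bound $Q(0)$. Smoothness and $\|\nabla f(\phi_t)-\nabla_t\|\le L\alpha\beta_1\|m_t\|/\gamma$ give
$$
\begin{aligned}
f(\phi_t-\alpha d_t)&\le f(\phi_t)-\alpha\langle\nabla_t,d_t\rangle+\frac{L\alpha^2\beta_1}\gamma\|m_t\|\|d_t\|+\frac{L\alpha^2}2\|d_t\|^2\\
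&\le f(\phi_t)-\alpha\langle\nabla_t,d_t\rangle+\frac{L\alpha^2}{2\gamma}\big(\|m_t\|^2+\|d_t\|^2\big).
\end{aligned}
$$
By convexity, $\|\beta_1m_t+\gamma d_t\|^2\le(1-\gamma)\|m_t\|^2+\gamma\|d_t\|^2$. Multiplying this by $L\alpha^2/\gamma^2$ and adding proves the claim. ∎

**Lemma C.2.** Let $c=\infty$ and $\eta\le\gamma/3$. Define $Y_t\ge0$ by $Y_t^2=W_t+\frac\alpha2\sum_{n<t}x_n$. Then
$$Y_{t+1}^2\le Y_t^2+2\langle y_t,\zeta_{t+1}\rangle+\|\zeta_{t+1}\|^2,\qquad\|y_t\|\le Y_t.\tag{13}$$
For every stopping time $\tau\le2T$,
$$\mathbb E(Y_\tau-\sqrt\Delta)_+^p\le108\exp\big(108\,T(\eta\sigma_1)^p\big)H^{p/2}.$$
In the range of Theorem 4.1, $T(\eta\sigma_1)^p\le(aL\sigma_1/\epsilon)^p$.

*Proof.* Here $d_t=\bar u_t$. Lemma C.1 and Eq. (3) give $\bar W_t\le W_t-\alpha x_t/2$, which proves Eq. (13).

Append one coordinate to $y_t$ to obtain a vector $\hat y$ of norm $Y_t$, and append a zero to $\zeta_{t+1}$ to obtain $\zeta$. Eq. (13) then says that $Y_{t+1}\le\|\hat y+\zeta\|$.

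Let $S_t=(Y_t-\sqrt\Delta)_+$ and $z=(S_t/Y_t)\hat y$, with $z=0$ if $Y_t=0$. Then $\|z\|=S_t$ and $\|\hat y-z\|\le\sqrt\Delta$, so $S_{t+1}\le\|z+\zeta\|$. We use the inequality
$$\|z+\zeta\|^p\le\|z\|^p+p\|z\|^{p-2}\langle z,\zeta\rangle+6\|\zeta\|^p,$$
whose middle term is read as zero when $z=0$. If $\|\zeta\|\le\|z\|$, it follows from concavity of $y\mapsto y^{p/2}$ at $\|z\|^2$. Otherwise, the left side is at most $4\|\zeta\|^p$ and the middle term is at least $-2\|\zeta\|^p$.

The middle term has conditional mean zero. Moreover, $\|\zeta\|\le\sqrt{3L/2}\,\alpha\|\xi_{t+1}\|/\epsilon$, and
$$\sigma+\sigma_1N_t\le\sqrt3\big(\sigma+\sigma_1\sqrt{L\Delta}+\sigma_1\sqrt L\,S_t\big).$$
Since $H^{p/2}=T\big(\sqrt L\,\alpha(\sigma+\sigma_1\sqrt{L\Delta})/\epsilon\big)^p$, we obtain
$$\mathbb E_tS_{t+1}^p\le\big(1+54(\eta\sigma_1)^p\big)S_t^p+54H^{p/2}/T .$$
The stopped process $S_{t\wedge\tau}$ satisfies the same inequality. Iterating $2T$ times from $S_0=0$ completes the proof. ∎

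The next lemma removes the normalization. Over $k$ steps, the second moment estimate forgets its past while the true gradient changes little.

**Lemma C.3.** Let $c\in[1,\infty]$, $0<r\le2$ and $\eta k(1+\sigma_1)\le1/17$. Put $e_j=L\alpha k\|m_j\|+\eta k\sigma$. Then
$$\mathbb EN_j^r\le C\,\mathbb E\Big[(s_0x_{j+k})^{r/2}+\min\{x_{j+k},N_j\}^r+e_j^r+\min\{N_j,w_j/T\}^r\Big],$$
where $C$ depends only on $\sigma_1$ and an upper bound for $\omega$.

*Proof.* Let $\mathcal E=\{N_j>17e_j,\ N_j>w_j/T\}$, an event determined at time $j$. Outside $\mathcal E$, the last two terms bound $N_j^r$ up to a constant. We therefore work on $\mathcal E$.

Write $[X]=(\mathbb E_j\|X\|^p)^{1/p}$ and $Z=\max_{j\le n\le j+k}|N_n-N_j|$. Smoothness and the momentum recursion give
$$Z\le L\alpha\sum_{n=j+1}^{j+k}\|m_n\|\le L\alpha k\|m_j\|+\eta\sum_{n=j+1}^{j+k}\|g_n\| .$$
For these $n$, Assumption 2.2 gives $[g_n]\le\sigma+(1+\sigma_1)(N_j+[Z])$. Thus $[Z]\le e_j+(N_j+[Z])/17$. Since $[Z]$ is finite, it follows that $[Z]\le N_j/8$ on $\mathcal E$.

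Define $\Xi\ge0$ by
$$\Xi^2=(1-\beta_2)\sum_{n=j+1}^{j+k}\beta_2^{j+k-n}\|\xi_n\|^2 .$$
Subadditivity gives $[\Xi]\le\omega\max_n[\xi_n]\le\omega(\sigma+2\sigma_1N_j)$. By Markov's inequality, with conditional probability at least $1/2$, we have both
$$Z\le N_j/2\qquad\text{and}\qquad\Xi\le4\omega(\sigma+2\sigma_1N_j).$$

In that case $N_j/2\le N_{j+k}\le3N_j/2$. Unrolling the recursion for $v_t$ and applying Minkowski's inequality also gives
$$w_{j+k}\le\beta_2^{k/2}w_j+\tfrac32N_j+\Xi\le\tfrac52N_j+\Xi .$$
Eq. (3) now yields $N_j^2\le C'(s_0+N_j)x_{j+k}$ for a constant $C'\ge1$. Considering $N_j\le s_0$ and $N_j>s_0$ separately, we find
$$N_j\le\max\big\{\sqrt{2C's_0x_{j+k}},\ 2C'\min\{x_{j+k},N_j\}\big\}.$$
On $\mathcal E$, $N_j^r$ is therefore at most twice the conditional expectation of the $r$-th power of the right-hand side. Taking expectations proves the lemma. ∎

**Lemma C.4.** Assume the noise condition of Theorem 4.4. Let $c\ge1$, $\lambda=c\epsilon\ge8\sigma$ and $\eta\le\gamma/18$. Put
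$$\chi=\frac{4\sigma^{2p}\lambda^{2-2p}}\epsilon,\qquad V=\frac{3L\alpha^2\lambda^{2-p}\sigma^p}{\epsilon^2},\qquad B=\Delta+R\chi+TV+L\alpha^2c^2D .$$
For $t\le2T$, define $Y_t\ge0$ by $Y_t^2=W_t+\frac\alpha2\sum_{n<t}x_n+3\alpha\chi(2T-t)$. Then $Y_*=\max_{t\le2T}Y_t$ satisfies $\mathbb EY_*^3\le CB^{3/2}$ for an absolute constant $C$.

*Proof.* Fix $t<2T$ and drop the time indices. Write $\xi=\xi_{t+1}$ and $b=d-\bar u$. We distinguish two kinds of coordinates.

If $|h_i\nabla_i|\le c/2$, then $\tilde h_i=h_i$. By unbiasedness,
$$|b_i|\le\mathbb E_t(h_i|\xi_i|-c/2)_+\le(2/c)^{p-1}h_i^p\,\mathbb E_t|\xi_i|^p .$$
Since $h_i\le1/\epsilon$, the sum of $b_i^2/\tilde h_i$ over these coordinates is at most $\chi$.

If $|h_i\nabla_i|>c/2$, then $|\bar u_i|>c/2$. Clipping is $1$-Lipschitz, so $|b_i|\le\sigma/\epsilon\le c/8\le|\bar u_i|/4$.

Together, the two cases give $\sum_ib_i^2/\tilde h_i\le x/16+\chi$. Young's inequality then gives
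$$|\langle\nabla,b\rangle|\le\frac x8+2\sum_i\frac{b_i^2}{\tilde h_i}\le\frac x4+2\chi,\qquad\|d\|^2\le2\|\bar u\|^2+2\|b\|^2\le\frac{3x+2\chi}\epsilon .$$
By Lemma C.1, $\bar W_t\le W_t-\alpha x_t/2+3\alpha\chi$. Hence Eq. (13) also holds for the present $Y_t$.

Each coordinate of $u_{t+1}-\bar u_t$ has absolute value at most $\min\{2c,|\xi_i|/\epsilon\}$. Therefore
$$\mathbb E_t\|u_{t+1}-\bar u_t\|^2\le2\lambda^{2-p}\sigma^p/\epsilon^2.\tag{14}$$
It follows that $\mathbb E_t\|\zeta_{t+1}\|^2\le V$. We also have $\|\zeta_{t+1}\|^2\le6L\alpha^2c^2D\le6B$. Eq. (13) and its square now give
$$\mathbb E_tY_{t+1}^2\le Y_t^2+V,\qquad\mathbb E_tY_{t+1}^4\le Y_t^4+10VY_t^2+12BV .$$

Since $Y_0^2\le6B$ and $TV\le B$, every stopping time $\tau\le2T$ satisfies $\mathbb EY_\tau^2\le8B$ and $\mathbb EY_\tau^4\le220B^2$. Stopping at the first passage above $y$ gives $\mathbb P(Y_*>y)\le220B^2/y^4$. Integrating this tail bound proves the claim. ∎

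**Lemma C.5.** Let $D=1$, $c=\infty$ and $\sigma_1=0$. For $t_0\le t\le T$, let
$$P_t=\theta_t-\theta_{t_0}+\alpha m_{t_0}\sum_{n=1}^{t-t_0}\beta_1^n$$
be the displacement caused by the gradients received after time $t_0$.

(a) Suppose these gradients come from the slow oracle with mean $-\delta$, and that $v_{t_0}\ge\sigma^2$ if $\sigma\ge\epsilon$. With conditional probability at least $3/4$, all $t\in[t_0,T]$ satisfy
$$-2R\nu\le P_t\le2R\nu+R\delta/s_0 .$$

(b) Suppose they all equal $-\delta$, and that $v_{t_0}\ge\delta^2$. Then $0\le P_t\le\alpha(t-t_0)\min\{1,\delta/\epsilon\}$.

*Proof.* Let $U_n=-\sum_{j=t_0+1}^nu_j$. Unrolling the momentum gives
$$P_t=\alpha\sum_{n=t_0+1}^t\gamma\beta_1^{t-n}U_n .$$
The weights $\gamma\beta_1^{t-n}$ are nonnegative and sum to at most one, and the claimed intervals contain zero. It therefore suffices to prove the bounds for $\alpha U_n$ with $n\le t$.

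In case (b), $v_n\ge\delta^2$ for all $n\ge t_0$. Hence $0\le-u_j\le\min\{1,\delta/\epsilon\}$.

In case (a) with $\sigma<\epsilon$, we have $0\le-u_j\le\delta/s_0$ deterministically.

In case (a) with $\sigma\ge\epsilon$, we have $v_n\ge\sigma^2$ for all $n\ge t_0$. Thus $|u_j|\le1$, and the conditional mean of $-u_j$ lies in $[0,\delta/s_0]$. So $U_n$ is the sum of a drift in $[0,T\delta/s_0]$ and a martingale of variance at most $T$. By Doob's maximal inequality, the martingale stays in $[-2\sqrt T,2\sqrt T]$ with probability at least $3/4$. Finally, $\alpha\sqrt T\le\alpha T^{1/p}\sigma/\epsilon=R\nu$. ∎
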